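\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\safe}{\mathsf{Safe}}
\newcommand{\esc}{\mathsf{Esc}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\psem}{\mathsf{Psem}}
\newcommand{\psyn}{\mathsf{Psyn}}

\title{Approximating Minimal Good-for-MDPs B\"uchi Automata for\\
LTLf+ and PPLTL+ Persistence and Recurrence Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Good-for-MDPs (GFM) B\"uchi automata for LTLf+ and PPLTL+ objectives can be assembled from DFAs. For persistence and recurrence formulas, we determine how close a construction running in time polynomial in the DFA can come to $\opt$, the size of a smallest GFM B\"uchi automaton.
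For a persistence formula $\exists\forall\phi$ with an $N$-state DFA, we construct a GFM B\"uchi automaton with at most $\min(2N,\opt^2)$ states, and with exactly $\opt$ states if the objective is prefix-independent. The existing construction can be exponentially larger than $\opt$.
Unless $\mathrm{P}=\mathrm{NP}$, the exponent $2$ cannot be lowered, and our approximation ratio $\sqrt{2N}$ cannot be improved to $O(N^{1/2-\varepsilon})$.
For recurrence formulas $\forall\exists\phi$, the same assumption rules out the ratio $O(N^{1-\varepsilon})$, so reading the DFA as a B\"uchi automaton has essentially the best worst-case ratio.
Both hardness results hold with two atomic propositions, even if the output need not be GFM.
\end{abstract}

\section{Introduction}

The logics LTLf+ and PPLTL+~\cite{ADRV} specify properties of infinite traces by quantifying over prefixes. A finite-trace formula $\phi$ can be required of some prefix ($\exists\phi$), of all prefixes ($\forall\phi$), of infinitely many ($\forall\exists\phi$), or of almost all ($\exists\forall\phi$). These \emph{leaf} formulas express the guarantee, safety, recurrence and persistence properties of Manna and Pnueli~\cite{MP}.

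De Giacomo, Li, Schewe, Weinhuber and Yu~\cite{source} solve Markov decision processes (MDPs) with such objectives by turning the DFA of each leaf into a good-for-MDPs (GFM) B\"uchi automaton~\cite{GFM} and composing the results. Their size bound is optimal in the worst case over all formulas of a given length. For an individual objective, however, the benchmark is $\opt$, the number of states of the smallest GFM B\"uchi automaton for that objective. They minimise the deterministic automata for $\exists\phi$ and $\forall\phi$ with L\"oding's algorithm~\cite{Loding}, and offer heuristics for the other two leaves.

Several related minimisation problems have been studied. Minimising deterministic B\"uchi and co-B\"uchi automata is NP-complete~\cite{Schewe}. Minimising a GFM automaton that is given in nondeterministic form is PSPACE-hard~\cite{STZ}, and so is finding a smallest semantically deterministic automaton for a deterministic B\"uchi automaton~\cite{ARKsd}. On the positive side, Abu Radi and Kupferman~\cite{ARK} minimise transition-based good-for-games (GFG) co-B\"uchi automata in polynomial time. Weinhuber et al.~\cite{Redux} apply that algorithm to a GFM automaton whose choices have been moved into the alphabet, and obtain a reduced probabilistic automaton. We know of no earlier nontrivial guarantee relative to $\opt$ for persistence or recurrence objectives.

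In this paper, we determine the best polynomial-time guarantee for each leaf, up to an arbitrarily small $\varepsilon$ in the exponent. In the table, $N$ is the size of the DFA, running times are polynomial in the DFA, and the last column assumes $\mathrm P\neq\mathrm{NP}$.

\begin{center}
\begin{tabular}{lll}
\toprule
Objective & States achieved & Not achievable\\
\midrule
$\exists\phi$, $\forall\phi$ & $\opt$ & \\
$\exists\forall\phi$, prefix-independent & $\opt$ & \\
$\exists\forall\phi$ & $\opt^2$ and $\sqrt{2N}\cdot\opt$ & $O(\opt^{2-\varepsilon})$ or $O(N^{1/2-\varepsilon}\cdot\opt)$\\
$\forall\exists\phi$ & $N$, by \cite{source} & $\opt^{O(1)}$ or $O(N^{1-\varepsilon}\cdot\opt)$\\
\bottomrule
\end{tabular}
\end{center}

The first row is easy, and the main result is the pair of matching bounds for persistence. The improvement over~\cite{source} can be exponential: we give objectives for which our construction returns at most $n+1$ states, while the DFA of every $\phi$ such that $\exists\forall\phi$ expresses the objective has at least $\binom{n}{\lfloor n/2\rfloor}$. The analysis also shows that, for persistence properties, GFM B\"uchi automata are at most quadratically more succinct than transition-based GFG co-B\"uchi automata. For recurrence properties, the gap between GFM and GFG B\"uchi automata is at least exponential~\cite{STZ}.

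Our construction selects the safe components that Abu Radi and Kupferman~\cite{ARK} use for GFG automata. The new step is a lower bound showing that every GFM B\"uchi automaton must pay for these components, one residual language at a time. Different residuals can share states, and we show that finding a good way to share is as hard as colouring a graph. To obtain tight exponents we use graph products, as Chalermsook et al.~\cite{CHHK} did for biclique covers and automata on finite words.

\section{Preliminaries}

We write $\Sigma=2^{\mathsf{AP}}$ for the alphabet. For $L\subseteq\Sigma^\omega$ and $u\in\Sigma^*$, the language $u^{-1}L=\{w: uw\in L\}$ is a \emph{residual} of $L$. We call $L$ \emph{prefix-independent} if it is its own only residual. All objectives are assumed to be non-empty.

\subsection{LTLf+ and PPLTL+}

An LTLf or PPLTL formula $\phi$ defines a set $[\phi]\subseteq\Sigma^+$. In both logics, the definable sets are exactly the star-free ones~\cite{DV,DSFR}. An infinite trace belongs to $[\exists\phi]$, $[\forall\phi]$, $[\forall\exists\phi]$ or $[\exists\forall\phi]$ if, respectively, some, all, infinitely many, or all but finitely many of its non-empty prefixes are in $[\phi]$. Formulas of LTLf+ and PPLTL+ are Boolean combinations of these leaves.

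\subsection{Markov Decision Processes}

An MDP $\M$ has finitely many states and actions, an initial state, and a labelling $\lambda$ of its states by letters. The trace of a path is its sequence of labels. A Markov chain (MC) is an MDP without choices, and its \emph{leaf components} are its bottom strongly connected components (SCCs). A strategy is \emph{positional} if it picks one fixed action in each state. We use the following facts throughout.

\begin{theorem}[\cite{BK}]
A finite MDP with a B\"uchi or co-B\"uchi objective has an optimal positional strategy. Almost every path of a finite MC enters a leaf component and visits each of its states infinitely often.
\end{theorem}

\subsection{Automata}

A nondeterministic B\"uchi automaton (NBA) $\A$ has one initial state, and accepts a word if some run on it visits accepting states infinitely often. Its size $|\A|$ is its number of states. NBAs may be incomplete: missing transitions lead to an implicit rejecting sink, which we do not count.

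A deterministic co-B\"uchi automaton (DCA) accepts a word if its run visits rejecting states only finitely often. DFAs and DCAs are complete, and all their states are reachable. Language inclusion between DCAs is decidable in polynomial time, by searching their product for a suitable cycle. Cycles need not be simple.

We write $\lang{q}$ for the language accepted from a state $q$. If $u$ leads to $q$ in an automaton for $L$, then $\lang q\subseteq u^{-1}L$, with equality if the automaton is deterministic. For a state $h$ of a deterministic, possibly incomplete, transition system (TS), $\safe(h)$ is the set of infinite words that have a run from $h$.

\section{The DFA-Based Approach}

\paragraph{Product MDP.}
The product $\M\times\A$ has states $\langle s,q\rangle$. In such a state, a strategy picks an action of $\M$ and a $\lambda(s)$-successor of $q$, and only then is the next state of $\M$ drawn. Let $\psyn(\M,\A)$ be the maximal probability of building an accepting run in this way. Let $\psem(\M,\A)$ be the maximal probability that the trace of $\M$ is in $\lang\A$. We always have $\psyn\le\psem$, and $\A$ is \emph{GFM} if equality holds for all finite MDPs~\cite{GFM}. Deterministic automata are GFM. We write $\opt(L)$, or just $\opt$, for the least size of a GFM NBA for $L$.

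\paragraph{Leaf automata.}
Let $\D$ be a DFA for $\phi$, with $N$ states. Read as a B\"uchi automaton, $\D$ recognises $[\forall\exists\phi]$. Read as a DCA whose rejecting states are the non-final ones, it recognises $[\exists\forall\phi]$. The construction of~\cite{source} turns this DCA into a GFM NBA that starts in a copy of $\D$ and may jump to a second, accepting copy of the final states.

We generalise this construction, so that the two copies can be replaced by smaller systems. Until the end of Section~\ref{sec:upper}, $\D$ is any DCA with $N$ states, $L=\lang\D$, $R$ is the set of non-empty residuals of $L$, and $r=|R|$.

\paragraph{Bad residuals.}
A word $v\in\Sigma^+$ \emph{fixes} $\rho\in R$ if $v^{-1}\rho=\rho$. We call $\rho$ \emph{bad} if it is fixed by some $v$ with $v^\omega\notin\rho$.

\begin{proposition}\label{prop:bad}
Let $\rho\in R$.
\begin{enumerate}
\item[(i)] If $v$ fixes $\rho$ and $v^\omega\notin\rho$, then the run of $\D$ on $v^N$ from any state with language $\rho$ visits a rejecting state.
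\item[(ii)] $\rho$ is bad if and only if some cycle of $\D$ contains a rejecting state and a state with language $\rho$.
\item[(iii)] If $\rho$ is bad, $\rho'=y^{-1}\rho$ and $\rho=z^{-1}\rho'$, then $\rho'$ is bad.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), the states reached after $v^0,\dots,v^N$ all have language $\rho$, and two of them coincide. The run on $v^\omega$ repeats the cycle between these two forever. As this run is rejecting, the cycle contains a rejecting state. This proves (i) and the forward direction of (ii). For the converse, take as $v$ the label of the cycle, read from the state with language $\rho$. For (iii), let $v$ show that $\rho$ is bad. Then $zv^Ny$ fixes $\rho'$, and $(zv^Ny)^\omega\notin\rho'$ by (i).
\end{proof}

\paragraph{Safe components.}
Delete the rejecting states of $\D$. The remaining SCCs that contain a transition are the \emph{safe components}, and their states are \emph{safe}. A run is accepting exactly if it eventually stays in one safe component. By Proposition~\ref{prop:bad}(iii), either all states of a safe component have bad languages or none has.

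For a safe state $p$, let $p\cdot u$ be the state reached on $u$, provided the run stays in the component of $p$. Otherwise $p\cdot u$ is undefined. Let $\safe(p)\subseteq\lang p$ be the set of infinite words whose run from $p$ stays in this component. Strong connectivity gives two facts.
\begin{itemize}
\item $p\cdot u$ is defined if and only if $u^{-1}\safe(p)\neq\emptyset$, and then $\safe(p\cdot u)=u^{-1}\safe(p)$.
\item If $p\cdot u$ is defined, then $u$ is a prefix of some $y$ with $p\cdot y=p$.
\end{itemize}

\paragraph{Jump automata.}
For a deterministic TS $\HH$ with state set $H$, we define an NBA $\B(L,\HH)$ with states $R\uplus H$ and initial state $L$. Its transitions are
\begin{itemize}
\item $\rho\xrightarrow{a}a^{-1}\rho$, for $\rho\in R$ with $a^{-1}\rho\ne\emptyset$;
\item the \emph{jumps} $\rho\xrightarrow{a}h$, for $\rho\in R$ and $h\in H$ with $\safe(h)\subseteq a^{-1}\rho$;
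\item the transitions of $\HH$.
\end{itemize}
The accepting states are those of $H$ and the residuals that are not bad.

A state $h\in H$ \emph{covers} a safe state $p$ of $\D$ if
\[\safe(p)\subseteq\safe(h)\subseteq\lang p .\]
Applying $u^{-1}$ to these inclusions shows that, if one state of a safe component is covered, then all its states are.

\begin{theorem}\label{thm:jump}
If every safe state of $\D$ with a bad language is covered by a state of $\HH$, then $\B(L,\HH)$ is a GFM NBA for $L$.
\end{theorem}

\begin{proof}
Consider an accepting run on a word $w$. If it jumps, then $w\in L$ by the definition of the jumps. Otherwise, it visits infinitely often a residual $\rho$ that is not bad. The run of $\D$ on $w$ then visits some state with language $\rho$ infinitely often. By Proposition~\ref{prop:bad}(ii), it visits rejecting states only finitely often, so $w\in L$.

Conversely, suppose that $\D$, reading $w$, moves to a safe state $p$ and never leaves the component of $p$ afterwards. Follow the residuals up to this move, and then apply the following rule: if $\lang p$ is bad, jump to a state that covers $p$; otherwise, never jump. In the first case the rest of $w$ lies in $\safe(p)$, so the run continues forever in $H$. In the second case no later residual is bad. In both cases the run is accepting, so the automaton recognises $L$.

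Now let $\M$ be an MDP. Play an optimal positional strategy of $\M\times\D$, keeping the state of $\D$ in memory and following the residuals in $\B(L,\HH)$. With probability $\psem(\M,\D)$, the induced MC enters a leaf component without rejecting states. From then on, $\D$ stays in one safe component on every continuation. The next state $p$ of $\D$ is determined by the current letter, so the strategy can apply the rule to it and obtain an accepting run. Hence $\psyn\geq\psem$.
\end{proof}

\section{Persistence Objectives to Small GFM B\"uchi Automata}\label{sec:upper}

\subsection{Construction for $\exists\forall\phi$}

The construction keeps only those safe components that cannot be replaced by others. The comparison in the second step is the subsafe-equivalence order of~\cite{ARK}.
\begin{enumerate}
\item First, compute $R$, the bad residuals and the safe components of $\D$.
\item Second, call a safe state $p$ \emph{maximal} if no safe state $t$ satisfies $\lang t=\lang p$ and $\safe(t)\supsetneq\safe(p)$. Call a safe state \emph{essential} if its component contains a maximal state. For $\rho\in R$, let
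\[H_\rho=\{\safe(p): p\text{ is essential and }\lang p=\rho\}.\]
\item Third, let $\HH$ have the states $H=\bigcup_{\rho\text{ bad}}H_\rho$ and the transitions $X\xrightarrow{a}a^{-1}X$, where $a^{-1}X\neq\emptyset$.
\item Finally, return $\B=\B(L,\HH)$.
\end{enumerate}

\begin{theorem}\label{thm:construction}
$\B$ is a GFM NBA for $L$, it is computable in polynomial time, and
$|\B|\le r+\sum_{\rho\text{ bad}}|H_\rho|\le 2N$.
\end{theorem}

\begin{proof}
Being essential and having a bad language are properties of whole safe components. Thus the transitions of $\HH$ stay in $H$, and the state $X=\safe(p)$ has a run on exactly the words of $X$. For each safe $p$ there is a maximal $t$ with $\lang t=\lang p$ and $\safe(p)\subseteq\safe(t)\subseteq\lang p$. If $\lang p$ is bad, then $\safe(t)$ is a state of $\HH$ that covers $p$. So Theorem~\ref{thm:jump} applies.

Every language in the construction is represented by a state of $\D$, which gives the size bound. Bad residuals are found by Proposition~\ref{prop:bad}(ii), and all other tests are inclusions between DCAs.
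\end{proof}

\subsection{A Lower Bound for All GFM Automata}

We now compare $\B$ with an arbitrary GFM NBA, which need not be limit-deterministic or resemble $\D$. Part~(a) below uses a familiar test: an MC emits a prefix and only then branches (cf.~\cite{STZ}). The main claim is~(b). Its second step is a synchronising-word argument of the kind used for minimal presentations of sofic shifts~\cite{Fischer} and for layered automata~\cite{CLW}.

\begin{theorem}\label{thm:lower}
Let $\A$ be a GFM NBA for $L$. Then
\begin{enumerate}
\item[(a)] $|\A|\ge r$;
\item[(b)] $|\A|\ge|H_\rho|$ for every $\rho\in R$, and $|\A|\ge|H_\rho|+1$ if $\rho$ is bad.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we show that every $\rho=u^{-1}L\in R$ is the language of a state of $\A$. If $u$ is empty, take the initial state. Otherwise, choose a finite non-empty set $Z\subseteq\rho$ of ultimately periodic words that meets $\rho\setminus\lang q$ for every state $q$ with $\lang q\subsetneq\rho$. This is possible because these differences are non-empty and $\omega$-regular. Consider the finite MC that emits $u$ and then a uniformly chosen word of $Z$. All its traces are in $L$, so some positional strategy builds an accepting run with probability $1$. This strategy selects the state $q$ reached on $u$ before the random choice is made. Hence $Z\subseteq\lang q\subseteq\rho$, which forces $\lang q=\rho$.

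For (b), call a state $q$ of $\A$ a \emph{witness} for a safe state $p$ of $\D$ if
\begin{itemize}
\item $\lang q\subseteq\lang p$, and
\item whenever $p\cdot x$ is defined, $x$ is a prefix of some $u\in\Sigma^+$ such that $p\cdot u=p$ and $u$ labels a cycle from $q$ to $q$ through an accepting state.
\end{itemize}

\emph{Step 1: every safe state has a witness.}
Let $C$ be a safe component. Consider the MC that emits a non-empty word leading $\D$ into $C$, and then performs a random walk in $C$. The states of the walk are the transitions within $C$, each labelled by its letter. A transition into $p$ is followed by a uniformly chosen transition out of $p$ within $C$. All traces are in $L$, so some positional strategy in the product with $\A$ wins with probability $1$. Take a reachable leaf component $K$ of the induced MC. It contains an accepting state.

For $\kappa=\langle e,q\rangle\in K$, let $p_\kappa$ be the target of the transition $e$, and let $q_\kappa$ be the successor of $q$ chosen by the strategy. These two states are reached on the same word, so $\lang{q_\kappa}\subseteq\lang{p_\kappa}$. The successors of $\kappa$ are all the pairs $\langle e',q_\kappa\rangle$ such that $e'$ leaves $p_\kappa$ within $C$. Thus every path of $C$ from $p_\kappa$ lifts to a path of $K$ from $\kappa$. In particular, every state of $C$ has the form $p_\kappa$. As $K$ is strongly connected, each lifted path extends to a cycle that passes an accepting state and returns to $\kappa$. The projections of these cycles to $\D$ and $\A$ show that $q_\kappa$ is a witness for $p_\kappa$.

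\emph{Step 2: for every essential $p$ there is a word $z$ with $p\cdot z=p$ such that $\safe(t\cdot z)=\safe(p)$ whenever $t$ is safe, $\lang t=\lang p$, and $t\cdot z$ is defined.}

Suppose first that $p$ is maximal. Let $T$ be the set of safe states with language $\lang p$, and let $T\cdot z$ be the set of all defined $t\cdot z$ with $t\in T$. Among the words $z$ with $p\cdot z=p$, choose one that minimises $|T\cdot z|$. Note that $T\cdot z\subseteq T$. If $p\cdot y=p$, then $|T\cdot zy|\ge|T\cdot z|$, so $t'\cdot y$ is defined for every $t'\in T\cdot z$. It follows that $\safe(p)\subseteq\safe(t')$, and maximality gives equality.

For an arbitrary essential $p$, take a maximal $p^*$ in its component, with word $z^*$. Choose $x$ and $y$ with $p\cdot x=p^*$ and $p^*\cdot y=p$, and let $z=xz^*y$. If $t$ is as in the claim, then $\lang{t\cdot x}=\lang{p^*}$, so $\safe(t\cdot z)=y^{-1}\safe(p^*)=\safe(p)$.

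\emph{Step 3: if essential states $p,p'$ with the same language $\rho$ have a common witness $q$, then $\safe(p)=\safe(p')$.}

Let $z$ be the word for $p$ from Step~2, and let $x$ be any word for which $p'\cdot x$ is defined. Extend $z$ to $u$ by the witness property for $p$, and extend $x$ to $u'$ by the witness property for $p'$. Both words fix $\rho$ and label accepting cycles at $q$. Therefore
\[(uu')^\omega\in\lang q\subseteq\rho .\]
The run of $\D$ from $p$ on this word eventually stays in a safe component. So there is a safe state $t$ with language $\rho$ for which $t\cdot uu'$ is defined. By Step~2, $\safe(t\cdot z)=\safe(p\cdot z)$, and hence $\safe(t\cdot u)=\safe(p\cdot u)=\safe(p)$. Since $t\cdot ux$ is defined, so is $p\cdot x$. Thus $\safe(p')\subseteq\safe(p)$, and the other inclusion is symmetric.

By Steps~1 and~3, at least $|H_\rho|$ states of $\A$ are witnesses for safe states with language $\rho$.

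\emph{Step 4: if $\rho$ is bad, some state of $\A$ is not such a witness.}
Let $\rho=u^{-1}L$, let $v$ fix $\rho$ with $v^\omega\notin\rho$, and let $w\in\rho$. An accepting run on $uv^{|\A|}w$ passes a state $q$ that has a cycle labelled $v^j$ for some $j\ge1$. Suppose that $q$ is a witness for a state with language $\rho$. Then $\lang q\subseteq\rho$, and $q$ has an accepting cycle whose label $y$ fixes $\rho$. So $(v^{jN}y)^\omega\in\rho$, contrary to Proposition~\ref{prop:bad}(i).
\end{proof}

Together, the two theorems give our guarantee.

\begin{theorem}\label{thm:main}
From a DCA with $N$ states for a language $L$ with $r$ non-empty residuals, one can compute in polynomial time a GFM NBA $\B$ for $L$ with
\[|\B|\le r\cdot\opt\le\opt^2,\qquad |\B|\le 2N,\qquad |\B|\le\sqrt{2N}\cdot\opt .\]
Moreover, $|\B|=\opt$ if $L$ is prefix-independent, or if the complement of $L$ is also recognised by a DCA.
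\end{theorem}

\begin{proof}
By Theorems~\ref{thm:construction} and~\ref{thm:lower}, we have $|\B|\le r+r(\opt-1)=r\cdot\opt$ and $r\le\opt$. Multiplying $|\B|\le\opt^2$ by $|\B|\le2N$ gives the third bound. If $L$ is prefix-independent, then $r=1$.

Suppose that the complement of $L$ has a DCA and that some safe state has a bad language $\rho$. Then $\rho$ is fixed by words $u$ and $v$ with $u^\omega\in\rho$ and $v^\omega\notin\rho$. By Proposition~\ref{prop:bad}(i) for both DCAs, $(u^jv^j)^\omega$ lies neither in $\rho$ nor in its complement when $j$ is large. This is impossible, so $H=\emptyset$ and $|\B|=r\le\opt$.
\end{proof}

The bounds in Theorem~\ref{thm:lower}(b) cannot be added up over the residuals, as the following example shows.

\begin{example}\label{ex:share}
Let $G$ be a graph, and use its vertices and $\#$ as letters. A word of $L$ starts with some vertex $v$. If no other vertex ever appears, the word is in $L$ when $\#$ occurs finitely often. Otherwise, it is in $L$ when the first other vertex is not adjacent to $v$. Each residual $v^{-1}L$ is bad, and the obvious DCA has a safe state with safe language $\{v^\omega\}$ for it. For an independent set $I$, a single state with a loop on every letter of $I$ covers these safe states for all $v\in I$. So one accepting state per colour of $G$ serves all these residuals.
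\end{example}

\subsection{Boolean Combinations and Succinctness}

Theorem~\ref{thm:main} extends beyond single leaves. Let $\Psi$ be a positive Boolean combination of leaves $\exists\phi$, $\forall\phi$ and $\exists\forall\phi$. Then $\neg\Psi$ is a positive combination of leaves that have deterministic B\"uchi automata. The union and intersection products of~\cite{source} preserve determinism, so they yield such an automaton for $\neg\Psi$, that is, a DCA for $\Psi$. Our construction runs in time polynomial in this product. If $\Psi$ has only $\exists$ and $\forall$ leaves, then $\neg\Psi$ has a DCA too, and the result is a smallest GFM NBA.

The automaton of~\cite{source} for $\exists\forall\phi$ contains a copy of the DFA. The next theorem shows that this can cost an exponential factor, however $\phi$ is chosen. It is a variant of the separations between GFG and deterministic co-B\"uchi automata by Kuperberg and Skrzypczak~\cite{KS} and, for LTL-definable languages, by Iosti and Kuperberg~\cite{IK}.

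\begin{theorem}\label{thm:exp}
For every $n\ge2$ there is a language $L_n$ over $2n$ propositions, of the form $[\exists\forall\phi]$ in both logics, such that every DCA for $L_n$ has at least $\binom n{\lfloor n/2\rfloor}$ states, while our construction returns at most $n+1$ states on each of these DCAs.
\end{theorem}

Theorem~\ref{thm:lower} also bounds the size of the GFG automaton of~\cite{ARK}. Recall that an automaton is GFG if one strategy, reading the input letter by letter, builds an accepting run on every accepted word.

\begin{theorem}\label{thm:gfg}
Every language $L$ recognised by a DCA has a (possibly incomplete) GFG co-B\"uchi automaton with transition-based acceptance and at most $\opt(L)^2$ states.
\end{theorem}

Both proofs are in the appendices.

\section{Limits of Polynomial-Time Constructions}

We now show that the exponents in Theorem~\ref{thm:main} are optimal, and that recurrence objectives admit no comparable guarantee. Both reductions start from the chromatic number $\chi$.

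\begin{theorem}[\cite{Zuckerman,Lovasz}]\label{thm:colour}
\leavevmode
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, for no fixed $k\ge3$ can a polynomial-time algorithm distinguish $n$-vertex graphs with $\chi\le n^{1/k}$ from those with $\chi\ge n^{1-1/k}$.
\item[(b)] Every $n$-vertex graph has a probability distribution $\mu$ on its vertices such that $\mu(I)\le(1+\ln n)/\chi$ for all independent sets $I$.
\end{enumerate}
\end{theorem}

Part~(b) is the dual form of Lov\'asz's bound $\chi\le(1+\ln n)\chi_f$, where $\chi_f$ is the fractional chromatic number.

\subsection{Encoding a Graph}

Fix $k\geq3$. Constants in $O(\cdot)$ may depend on $k$, and we assume that $n$ is large in terms of $k$. Take an instance $G$ of Theorem~\ref{thm:colour}(a), and add isolated vertices until their total number $n$ is the next power of two. Identify the vertex set with $V=\{0,1\}^\ell$. There are two cases:
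\[\text{\emph{low}: }\ \chi^k\le n,\qquad\qquad\text{\emph{high}: }\ \chi^k\ge(n/2)^{k-1}.\]
We use the letters $0$, $1$ and $\#$. Two propositions suffice, with two of the four valuations both read as $\#$.

A \emph{block} is a bit string $x=v_1\cdots v_k$ with all $v_i\in V$. There are $m=n^k$ blocks. Two blocks \emph{conflict} if they differ and, at the first coordinate where they do, their vertices are adjacent. This is adjacency in the $k$-th lexicographic power of $G$.

In the low case, fix an optimal colouring of $G$. A \emph{class} is a set of blocks $U=V_1\cdots V_k$, where each $V_i$ is the set of vertices of one colour. There are at most $n$ classes, they partition the blocks, and no two blocks of a class conflict. Any set $X_1\cdots X_k$ with $X_i\subseteq V$, and so any class, is recognised by a chain of $k$ binary tries with at most $kn$ states in total.

In the high case, we count states as follows.

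\begin{proposition}\label{prop:count}
Suppose that $G$ is high, and that each block $x$ is assigned a set $B_x$ of $d$ states of an automaton $\A$, with disjoint sets for conflicting blocks. Then $|\A|\ge d\,n^{k-2}$.
\end{proposition}

\begin{proof}
Let $\mu^k$ be the product distribution on blocks, with $\mu$ from Theorem~\ref{thm:colour}(b). In a conflict-free set $I$ of blocks, the first coordinates form an independent set, and the continuations of each first coordinate are again conflict-free. Induction on $k$ gives
\[\mu^k(I)\le(1+\ln n)^k/\chi^k,\]
which is at most $n^{2-k}$ for large $n$. For each state $q$, the set $I_q=\{x:q\in B_x\}$ is conflict-free. Hence
$d=\sum_x\mu^k(x)|B_x|=\sum_q\mu^k(I_q)\le|\A|\,n^{2-k}$.
\end{proof}

\subsection{Hardness for $\exists\forall\phi$}

We elaborate Example~\ref{ex:share}. Each safe component receives a counter, which makes it expensive but adds no residuals.

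For a block $x=v_1\cdots v_k$, define the \emph{escape words}
\[\esc(x)=\{v_1\cdots v_{i-1}v:\ 1\le i\le k,\ v\in V,\ v\ne v_i,\ v\text{ is not adjacent to }v_i\}.\]
A block $y$ has a prefix in $\esc(x)$ exactly if $y\neq x$ and $y$ does not conflict with $x$. Let $K_1$ consist of the non-empty words $u$ such that, for some block $x$,
\begin{itemize}
\item $u\in(x\#^+)^+\,\esc(x)\,\Sigma^*$, or
\item $u$ is a prefix of a word in $(x\#^+)^\omega$ and does not end with $\#^{m+1}$.
\end{itemize}
The appendices give formulas $\phi_1$ of polynomial size for $K_1$ in both logics. With $\Delta=\{\#,\#^2,\dots,\#^m\}$, we have
\[[\exists\forall\phi_1]=\bigcup_x\Big((x\#^+)^+\,\esc(x)\,\Sigma^\omega\ \cup\ (x\#^+)^*(x\Delta)^\omega\Big).\]

A DFA $\D_1$ for $K_1$ works as follows.
\begin{enumerate}
\item First, it reads a block $x$ with a trie and enters a state $\langle x,0\rangle$.
\item Then, it counts the following letters $\#$ in states $\langle x,1\rangle,\dots,\langle x,m+1\rangle$, and loops in the last of these on further letters $\#$.
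\item Finally, on a bit, it leaves $\langle x,j\rangle$ with $j\ge1$, forgets $j$, and compares the input with $x$, one coordinate at a time. This takes at most $kn$ states for each $x$. It returns to $\langle x,0\rangle$ after reading $x$, and moves to an accepting sink after reading a word of $\esc(x)$.
\end{enumerate}
All other moves lead to a rejecting sink. The non-final states are this sink, the initial state, and the states $\langle x,m+1\rangle$. So $\D_1$ has $O(n^{2k})$ states.

\begin{theorem}\label{thm:gap1}
Let $L=[\exists\forall\phi_1]$. If $G$ is low, then $\opt(L)=O(n^{k+1})$. If $G$ is high, then every NBA for $L$ has at least $n^{2k-2}$ states.
\end{theorem}

\begin{proof}
Let $G$ be low, and read $\D_1$ as a DCA. For fixed $x$, the states $\langle x,j\rangle$ with $j\ge1$ have the same language, because they all reject $\#^\omega$ and their runs merge at the first bit. Hence $L$ has $O(n^{k+1})$ residuals.

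One safe component is the accepting sink, whose language $\Sigma^\omega$ is not bad. Every other safe component contains a state $\langle x,0\rangle$, and $\safe(\langle x,0\rangle)=(\Delta x)^\omega$. For each class $U$, a counter and a chain of tries give a deterministic TS with $O(m)$ states and a state $h_U$ with $\safe(h_U)=(\Delta U)^\omega$. Let $\HH$ be the disjoint union of these at most $n$ systems.

We claim that $h_U$ covers $\langle x,0\rangle$ for every $x\in U$. Clearly $(\Delta x)^\omega\subseteq(\Delta U)^\omega$. Now take a word in $(\Delta U)^\omega$. If all its blocks equal $x$, it is accepted from $\langle x,0\rangle$. Otherwise, its first block different from $x$ does not conflict with $x$, and so leads to the accepting sink. This proves the claim. By Theorem~\ref{thm:jump}, $\B(L,\HH)$ is a GFM NBA for $L$, and it has $O(n^{k+1})$ states.

Let $G$ be high, and let $\A$ be an NBA for $L$. For each block $x$, fix an accepting run on $(x\#^m)^\omega$. In some segment $\#^m$, the $m$ states that this run enters are distinct. Indeed, we could otherwise repeat a loop in every segment, and obtain an accepted word of $(x\#^+)^\omega$ in which all segments are longer than $m$. No such word is in $L$. Let $B_x$ be the set of these $m$ distinct states.

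Suppose that $x$ conflicts with $y$ and that $q\in B_x\cap B_y$. Follow the run for $x$ up to $q$ in its chosen segment, and continue with the run for $y$ from $q$ in its chosen segment. This is an accepting run on a word in $(x\#^+)^+(y\#^m)^\omega$. Such a word is not in $L$, because neither $x$ nor $y$ has a prefix in $\esc(x)$. Thus Proposition~\ref{prop:count} applies with $d=n^k$.
\end{proof}

\subsection{Hardness for $\forall\exists\phi$}

Let $P=\{\#xy: x,y\text{ are blocks that do not conflict}\}$, which includes all words $\#xx$. Let $\phi_2$ define $K_2=\Sigma^*P$. Then $[\forall\exists\phi_2]$ consists of the words with infinitely many occurrences of factors from $P$.

A DFA $\D_2$ for $K_2$ restarts at every $\#$. It stores $x$ and compares $y$ with $x$, one coordinate at a time. At the first difference it forgets $x$, and either waits for the next $\#$ or counts the remaining bits. It has $O(n^{k+1})$ states.

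The upper bound below combines a cover by product sets, as in~\cite{CHHK}, with the reset construction of~\cite{STZ,Redux}. The lower bound needs an extra argument, since a B\"uchi automaton does not have to verify any particular occurrence of a factor.

\begin{theorem}\label{thm:gap2}
Let $L=[\forall\exists\phi_2]$. If $G$ is low, then $\opt(L)=O(n^3)$. If $G$ is high, then every NBA for $L$ has at least $n^{k-2}$ states.
\end{theorem}

\begin{proof}
Let $G$ be low. Write $\overline{v}$ for the set of vertices that are different from $v$ and not adjacent to it. For every class $U=V_1\cdots V_k$, take the set $\#UU$ and, for all $1\le i\le k$ and $v\in V$, the set
\[\#\ \big(V_1\cdots V_{i-1}\,\{v\}\,V^{k-i}\big)\ \big(V_1\cdots V_{i-1}\,\overline v\,V^{k-i}\big).\]
In a word $\#xy$ from one of these sets, the first difference between $x$ and $y$, if there is one, is between vertices of the same colour or between $v$ and a member of $\overline v$. So the word is in $P$. Conversely, every $\#xy\in P$ lies in one of the sets: take the class of $x$ and, if $x\neq y$, the first coordinate where they differ.

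There are $O(n^2)$ sets, each recognised with $O(n)$ states. So $P$ has a nondeterministic finite automaton with $O(n^3)$ states and a non-final initial state $q_0$. Add a \emph{reset} transition to $q_0$ from every state on every letter, and read the result as an NBA. Each visit to an accepting state ends an occurrence of a word of $P$. Conversely, a word of $L$ has infinitely many occurrences that are pairwise separated by at least one letter, and the NBA can verify all of these. So it recognises $L$.

To see that it is GFM, play an optimal positional strategy of $\M\times\D_2$. Almost every path of the induced MC with a trace in $L$ enters a leaf component that contains a path labelled by a word of $P$. Fix one such path in each such component. When the MC is at the start of this path and the NBA is in $q_0$, follow a fixed accepting finite run for as long as the MC follows the path. Reset in all other steps. Almost surely there are infinitely many attempts, and each succeeds with the same positive probability, whatever the past. So almost surely infinitely many succeed.

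Now let $G$ be high, and let $\A$ be an NBA for $L$ in which all states are reachable. For a state $q$ and a block $x_0$, consider the paths from $q$ with a label
\[(x_1\#x_1)(x_2\#x_2)\cdots(x_j\#x_j),\qquad j\ge0,\]
where $x_{i-1}$ conflicts with $x_i$ for all $1\le i\le j$. Let $\pi(q,x_0)$ be the supremum of the number of times such a path enters an accepting state.

This number is finite. Otherwise, some such path enters accepting states in more than $m|\A|$ of its segments $x_i\#x_i$, and two of these segments have the same block and the same last state. Repeating the part between their ends yields an infinite accepting path on which every $\#$ is followed by two conflicting blocks. Together with a path to $q$, it accepts a word outside $L$.

For a block $x$, fix an accepting run on $\#x(x\#x)^\omega\in L$. Let $q_i$ be its state after $\#x(x\#x)^i$, and let $c_i$ be the number of times it enters an accepting state on the way from $q_i$ to $q_{i+1}$. Since $\sum_i c_i=\infty$ and $\pi$ is finite and non-negative, there is an $i$ with
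\[\pi(q_i,x)<c_i+\pi(q_{i+1},x).\]
Let $q_x=q_i$. If $y$ conflicts with $x$, then a path counted by $\pi(q_x,y)$ may begin with the segment from $q_i$ to $q_{i+1}$. Hence
\[\pi(q_x,y)\ \ge\ c_i+\pi(q_{i+1},x)\ >\ \pi(q_x,x).\]
Symmetrically, $\pi(q_y,x)>\pi(q_y,y)$. These inequalities contradict each other if $q_x=q_y$. So Proposition~\ref{prop:count} applies with $B_x=\{q_x\}$.
\end{proof}

Choosing $k$ large turns the two gaps into the announced limits.

\begin{theorem}\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$, and fix $\varepsilon>0$ and $c\geq1$. Consider polynomial-time algorithms that receive an LTLf (or PPLTL) formula $\phi$ over two propositions, together with its minimal DFA, which has $N$ states. They may output any NBA, GFM or not.
\begin{enumerate}
\item[(a)] No such algorithm always returns an NBA for $[\exists\forall\phi]$ with $O(\opt^{2-\varepsilon})$ states, or with $O(N^{1/2-\varepsilon}\cdot\opt)$ states.
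\item[(b)] No such algorithm always returns an NBA for $[\forall\exists\phi]$ with $O(\opt^{c})$ states, or with $O(N^{1-\varepsilon}\cdot\opt)$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1/2$. Fix $k>\max(6/\varepsilon,\,3c+2)$. The formulas $\phi_1,\phi_2$ and their minimal DFAs are computable from $G$ in polynomial time.

For (a), run the algorithm on $\phi_1$, where $N=O(n^{2k})$. If $G$ is low, Theorem~\ref{thm:gap1} bounds the size of the output by $O(n^{(k+1)(2-\varepsilon)})$ or $O(n^{2k+1-2k\varepsilon})$. Both bounds are $o(n^{2k-2})$. If $G$ is high, the output has at least $n^{2k-2}$ states.

For (b), run it on $\phi_2$, where $N=O(n^{k+1})$. If $G$ is low, Theorem~\ref{thm:gap2} bounds the size of the output by $O(n^{3c})$ or $O(n^{(k+1)(1-\varepsilon)+3})$. Both bounds are $o(n^{k-2})$. If $G$ is high, the output has at least $n^{k-2}$ states.

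In each case, counting the states of the output distinguishes low from high graphs for large $n$, contrary to Theorem~\ref{thm:colour}(a).
\end{proof}

\section{Conclusion}

We have shown how far the leaf constructions of~\cite{source} can be improved in time polynomial in the DFA. Assuming $\mathrm P\neq\mathrm{NP}$, the best approximation ratio has exponent $0$ for guarantee and safety, $1/2$ for persistence, and $1$ for recurrence. Prefix-independent persistence objectives can be minimised exactly, which can save an exponential factor. Our results count the states of explicit nondeterministic B\"uchi automata. It remains to be seen whether similar guarantees hold for the probabilistic automata of~\cite{Redux}, and whether the selection of essential components can be carried out efficiently on symbolic DFAs.

\appendix
\section*{Appendices}

\subsection*{Proof for Theorem~\ref{thm:exp}}

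\begin{proof}
A letter is a pair $a=(X,Y)$ of subsets of $\{1,\dots,n\}$. Let $f_a$ be the increasing bijection from $X$ to $Y$ if $|X|=|Y|$, and the empty map otherwise. For a word $u$, let $f_u$ be the composition of these partial maps in reading order. The set $Z=\{u: f_u\text{ is not empty}\}$ contains the empty word and is closed under factors. Let $L_n$ consist of the infinite words that have a suffix all of whose prefixes are in $Z$. It is prefix-independent. Informally, the letters move and delete tokens, and some token must survive forever.

\emph{Definability.}
Orbits of an increasing partial injection $f$ are strictly monotone or constant, so $f^n=f^{n+1}$. Thus $Z$ is recognised by a finite aperiodic monoid and is star-free~\cite{Schutz}. So is
\[K=\Sigma^+\setminus\Sigma^*(Z\Sigma\setminus Z),\]
and we let $\phi$ define $K$. In an infinite word, at most one factor from $Z\Sigma\setminus Z$ starts at each position. There is one exactly if the suffix from that position has a prefix outside $Z$. Hence the word is in $L_n$ exactly if it has finitely many occurrences of such factors, that is, exactly if almost all its prefixes are in $K$.

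\emph{Upper bound.}
Let $\HH$ have the states $1,\dots,n$ and the transitions $i\xrightarrow{a}f_a(i)$. Then $\safe(i)\subseteq L_n$ for all $i$. Let $p$ be a safe state of a DCA for $L_n$. Among the words $z$ with $p\cdot z=p$, choose one for which the image of $f_z$ is smallest. This image is not empty, as otherwise $z^\omega$ would lie in $\safe(p)\setminus L_n$. By minimality, $f_y$ is defined on the whole image whenever $p\cdot y=p$. So every element of the image covers $p$. Theorem~\ref{thm:jump} gives $\opt(L_n)\le n+1$, and our construction attains $\opt(L_n)$ by Theorem~\ref{thm:main}.

\emph{Lower bound.}
Take any DCA for $L_n$. All its states have language $L_n$. Let $\pi(p,i)$ be the supremum of the number of times the run from $p$ enters a rejecting state, over all words $u$ for which $f_u(i)$ is defined. This number is finite. Otherwise, along some such word a rejecting state occurs twice with the same image of $i$, and pumping yields a rejected word of $L_n$. If $a$ leads from $p$ to $p'$ and $f_a(i)$ is defined, then $\pi(p',f_a(i))\le\pi(p,i)$, with strict inequality if $p'$ is rejecting.

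Let $d=\lfloor n/2\rfloor$. Choose the least $c$ such that, for some $p$, the set $T(p)=\{i:\pi(p,i)\le c\}$ has at least $d$ elements. Call $(p,X)$ \emph{light} if $X\subseteq T(p)$ and $|X|=d$. For a light pair $(p,X)$ and a $d$-set $Y$, let $p_Y$ be the successor of $p$ on the letter $(X,Y)$. Then $(p_Y,Y)$ is light, and $p_Y$ is not rejecting, by the minimality of $c$.

If some light pair has $T(p_Y)=Y$ for all $d$-sets $Y$, then these $\binom nd$ states are distinct and we are done. Suppose not. Start in any light pair $(p,X)$, and keep the tokens at the positions $X$ in a queue. In each round, choose $Y$ and $j\in T(p_Y)\setminus Y$, and read $(X,Y)$, which moves the tokens to $Y$. Then remove the oldest token from the queue and append a new one at position $j$. The result is again a light pair, so this continues forever and no rejecting state is entered. But every letter deletes all tokens outside the queue, and no token stays in the queue for more than $d$ rounds. The DCA thus accepts a word outside $L_n$, a contradiction.
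\end{proof}

For this $\phi$, merging language-equivalent states does not close the gap either. In the automaton of~\cite{source}, jumping on a first letter $(X,X)$ with $X\ne\emptyset$ leads to a state that accepts $(\{i\},\{i\})^\omega$ exactly if $i\in X$. So its accepting copy has at least $2^n-1$ pairwise inequivalent states.

\subsection*{Proof for Theorem~\ref{thm:gfg}}

\begin{proof}
The automaton is essentially that of~\cite{ARK}, and we recall why it is GFG. Its states are the pairs $\langle\rho,X\rangle$ with $\rho\in R$ and $X\in H_\rho$, together with $\langle\rho,\emptyset\rangle$ for those $\rho\in R$ with $H_\rho=\emptyset$. By Theorem~\ref{thm:lower}, there are at most $r\cdot\opt\le\opt^2$ of them. The initial state is any pair with first component $L$.

If $a^{-1}X\neq\emptyset$, then $\langle\rho,X\rangle$ has a single $a$-transition, which is non-rejecting and leads to $\langle a^{-1}\rho,a^{-1}X\rangle$. Otherwise, it has rejecting $a$-transitions to all pairs with first component $a^{-1}\rho$. A run that takes no rejecting transition after $\langle\rho,X\rangle$ reads a word of $X\subseteq\rho$ from there. So only words of $L$ are accepted.

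A \emph{thread} is a path of non-rejecting transitions that follows the input from some position on, and starts in a pair whose first component is the residual at that position. Whenever it must take a rejecting transition, the strategy moves to the end of an oldest thread that reaches the new position. Threads of length zero are allowed.

Let $w\in L$. From some position $i$ on, the rest of $w$ lies in $\safe(p)$, where $p$ is the current state of the DCA. It therefore lies in $\safe(t)$ for a maximal $t$ with $\lang t=\lang p$, so an infinite thread starts at $i$. Every thread chosen later is at least as old, and is determined from position $i$ on by its state there. There are finitely many such states, and each further rejecting transition ends the thread of one of them. Hence the run is accepting.
\end{proof}

\subsection*{The Formulas $\phi_1$ and $\phi_2$}

We identify letters with propositional formulas and index words from $0$. All formulas below have size polynomial in $n$ for fixed $k$.

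\paragraph{PPLTL.}
Let $\mathsf Y$, $\mathsf H$ and $\mathsf O$ stand for ``yesterday'', ``always so far'' and ``once'', and let $\mathsf{first}=\neg\mathsf Y\,\mathsf{true}$. The formula $e_z=\bigwedge_{i<|z|}\mathsf Y^{|z|-1-i}z[i]$ says that the trace ends with $z$. With $z$ ranging over the non-empty prefixes of a block $x$, let
\[g_x=e_{\#\#}\vee e_{x\#}\vee\bigvee_z\big(e_{\#z}\vee(e_z\wedge\mathsf Y^{|z|-1}\mathsf{first})\big).\]
Then $\mathsf Hg_x$ says that every maximal sequence of bits is a prefix of $x$, and that every $\#$ follows $\#$ or $x$. Equivalently, the trace is a prefix of a word in $(x\#^+)^\omega$. We take
\[\phi_1=\bigvee_x\Big((\mathsf Hg_x\wedge\neg e_{\#^{m+1}})\ \vee\ \mathsf O\!\!\bigvee_{z\in\esc(x)}\!\!(e_{\#z}\wedge\mathsf Y^{|z|}\mathsf Hg_x)\Big),\qquad\phi_2=\bigvee_{z\in P}e_z .\]

\paragraph{LTLf.}
Let $\mathsf X$ and $\widetilde{\mathsf X}$ be the strong and weak next operators, and let $\mathsf{last}=\neg\mathsf X\,\mathsf{true}$. The formula $b_z=\bigwedge_{i<|z|}\mathsf X^iz[i]$ says that $z$ starts at the current position. Its weak version $\tilde b_z=\bigwedge_{i<|z|}\widetilde{\mathsf X}^iz[i]$ also allows the trace to end within $z$. Now $e_z=\mathsf F(b_z\wedge\mathsf X^{|z|-1}\mathsf{last})$ says that the trace ends with $z$, and $\phi_2$ is defined as above. With $h_x=\#\rightarrow\widetilde{\mathsf X}(\#\vee\tilde b_{x\#})$, we take
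\[\phi_1=\bigvee_x\Big((\tilde b_{x\#}\wedge\mathsf Gh_x\wedge\neg e_{\#^{m+1}})\ \vee\ \big(b_{x\#}\wedge(h_x\ \mathsf U\!\!\bigvee_{z\in\esc(x)}\!\!b_{\#z})\big)\Big).\]
In both logics, the two disjuncts for each $x$ express the two clauses in the definition of $K_1$.

\end{document}
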